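\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Sp}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\sd}{\mathbin{\triangle}}
\title{On How Much of the Sphere Can a Quadratic Function Be Spherically Convex?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convexity locus of a function on the unit sphere of $\R^n$ is the set where its
Riemannian Hessian is positive semidefinite. For a quadratic function this set can be
disconnected, and it need not fit in any hemisphere. We prove that, nevertheless, for
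$n\ge3$ the locus of a nonconstant quadratic function occupies at most half of the sphere,
and we find all functions for which it occupies exactly half. The bound fails on the circle,
and it fails for cubic functions when $n=3$. We also show that a locus of measure close to
one half is close to a hemisphere, with the optimal exponent in every dimension and the
optimal constant for $n\ge6$.
\end{abstract}

\section{Introduction}

The question in the title comes from an example of Bolton and N\'emeth \cite{BN}. They fix a
proper cone $K$ and ask which functions
\[f(x)=\lng Ax,x\rng+\lng b,x\rng+c\]
are spherically convex on the part of the sphere inside $K$. If $A=0$ and $b\ne0$, this happens
exactly when that part lies in the hemisphere $H$ on which $\lng b,x\rng\le0$
\cite[Theorem 1(i)]{BN}. However, they exhibit functions which are spherically convex on the
positive orthant although $b$ has a positive component \cite[Theorem 6]{BN}. Thus a quadratic
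term can create convexity outside $H$. It can also destroy convexity inside $H$. Can it ever
create more than it destroys?

To make this precise we fix $f$ instead of $K$, and we measure the set $\Omega$ of all points
at which the Riemannian Hessian of $f$ is positive semidefinite. A proper spherically convex
set lies in a hemisphere, but $\Omega$ need not be spherically convex. It is a pair of opposite
caps for $f(x)=-x_1^2$ and a belt for $f(x)=x_1^2-x_1$. Nor can the question be settled one
geodesic at a time, because a quadratic function can be convex on two thirds of a circle.

There are several reasons to study the size of $\Omega$.
\begin{enumerate}
\item The interior of $\Omega$ is the union of all open spherically convex sets on which $f$ is
spherically convex. A bound for $\Omega$ therefore limits what the criteria of Ferreira and
N\'emeth \cite{FN} (for $b=0$) and of \cite{BN}, or any other criteria, can certify on all
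cones together. It is also a quantitative form of the fact that only constants are convex on
the whole sphere.
\item Minimizing $f$ on the sphere is the basic step of trust region methods \cite{Hager}. The
normalized measure of $\Omega$ is the probability that the Riemannian Newton model of this
problem is convex at a uniformly chosen point.
\item On the circle the question is classical. Babenko \cite{Babenko} proved that a nonzero
trigonometric polynomial of degree at most $m$ with mean zero is positive on a set of length at
least $2\pi/(m+1)$. Applying this to minus the second derivative of $f$ along great circles and
averaging shows that, for nonconstant $f$, the set $\Omega$ occupies at most two thirds of the
sphere. We know of no earlier study of its measure for $n\ge3$.
\end{enumerate}

Two ingredients of our argument come from earlier work. Adding the convexity inequalities at
two orthogonal points is the idea of \cite[Theorem 1(iii)]{BN}. Averaging over orthonormal
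bases is Witsenhausen's way of bounding sets without orthogonal pairs \cite{Wits}; the sharp
form of his bound, the double cap conjecture, is proved in the recent preprint \cite{IGPBF}.
Such bounds say that $\Omega\setminus H$ is small, whereas we must compare it with
$H\setminus\Omega$, and both sets can be arbitrarily small. We do not use the results of
\cite{IGPBF}.
\medskip

Let $\sigma$ be the normalized surface measure and let $f$ be nonconstant on the sphere. Our
findings are the following.
\begin{enumerate}
\item If $n\ge3$, then $\sigma(\Omega)\le1/2$. Equality holds only if $\Omega$ is a
hemisphere, and we list the functions for which this occurs (Theorem \ref{th:half}).
\item If $n=3$, then $\sigma(\Omega\sd H)\le8\,(1/2-\sigma(\Omega))^{1/3}$, and the exponent
$1/3$ is optimal (Theorem \ref{th:three} and Proposition \ref{prop:sharp}).
\item If $n\ge4$, then $\sigma(H\setminus\Omega)\ge R_n\,\sigma(\Omega\setminus H)$ with an
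explicit $R_n>1$ of order $\sqrt n\,2^{n/2}$. The constant $R_n$ is optimal for every $n\ge6$
(Theorem \ref{th:four} and Proposition \ref{prop:sharp}). For $n=4,5$ we only obtain upper and
lower bounds for the optimal constant.
\item The bound $1/2$ is false for $n=2$, and it is false for cubic polynomials when $n=3$
(Proposition \ref{prop:fail}).
\end{enumerate}

The material is arranged in four further sections.
\begin{itemize}
\item[-] Section 2 fixes the notation.
\item[-] Section 3 defines the convexity locus and recalls the facts about the sphere that we
need.
\item[-] Section 4 contains the results and their proofs.
\item[-] Section 5 draws some conclusions and lists what remains open.
\end{itemize}

\section{Basic terminology}

Unless stated otherwise, $n\ge3$. We write $\lng\cdot,\cdot\rng$ and $\|\cdot\|$ for the
Euclidean inner product and norm of $\R^n$, $e^1,\dots,e^n$ for the standard basis and $I$ for
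the identity. The unit sphere of $\R^n$ is $\Sp$, and $\sigma$ is its rotation invariant
probability measure. The symmetric difference of sets is denoted by $\sd$. For $\alpha\in\R$
we put $\alpha_\pm=\max(\pm\alpha,0)$. A cone is \emph{proper} if it is closed, convex and
pointed, and has interior points.

The letter $f$ always stands for a function
\[f:\Sp\to\R,\qquad f(x)=\lng Ax,x\rng+\lng b,x\rng+c,\]
where $A$ is a real symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$,
$b\in\R^n$ and $c\in\R$. \emph{We assume throughout that $f$ is not constant}, that is,
$b\ne0$ or $A$ is not a multiple of $I$. We fix $e\in\Sp$ with $b=-\|b\|e$ (any $e$ if $b=0$)
and put
\[H=\{v\in\Sp:\lng e,v\rng\ge0\}.\]

By \emph{Chebyshev's inequality} we mean the following fact. For a probability measure on an
interval, the mean of the product of two nondecreasing functions is at least the product of
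their means. The inequality is reversed if one function is nondecreasing and the other is
nonincreasing.

\section{Preliminaries on the sphere}

The unit speed geodesics of $\Sp$ are the curves $t\mapsto(\cos t)v+(\sin t)u$, where $u,v$ are
orthonormal. A subset of $\Sp$ is \emph{spherically convex} if it contains all minimal geodesic
arcs between its points. A function on such a set is \emph{spherically convex} if it is convex
along these arcs.

The \emph{convexity locus} $\Omega(F)$ of a smooth function $F:\Sp\to\R$ is the set of points
at which the second derivative of $F$ along every geodesic is nonnegative, that is, at which
the Riemannian Hessian of $F$ is positive semidefinite. The second derivative of $f$ at $t=0$
along the geodesic above is $2\lng Au,u\rng-2\lng Av,v\rng-\lng b,v\rng$. Hence
\[\Omega:=\Omega(f)=\{v\in\Sp:g(v)\ge\lng b,v\rng\},\]
where
\begin{equation}\label{eq:g}
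g(v)=2\min\{\lng Au,u\rng:u\in\Sp,\ u\perp v\}-2\lng Av,v\rng .
\end{equation}
The function $g$ is continuous and even. In this notation \cite[Proposition 2]{BN}, which rests
on \cite{FN}, reads as follows.

\begin{proposition}\label{prop:BN}
Let $K$ be a proper cone. Then $f$ is spherically convex on $\Sp\cap\inte(K)$ if and only if
$\Sp\cap K\subseteq\Omega$.
\end{proposition}

We use two standard facts about the surface measure. First, a coordinate of a uniformly
distributed unit vector of $\R^k$ has density proportional to $(1-t^2)^{(k-3)/2}$ on $(-1,1)$.
In particular, it is uniformly distributed if $k=3$. Second, fix $z\in\Sp$ and write a
uniformly distributed point of the hemisphere centred at $z$ as
$(\cos\theta)z+(\sin\theta)d$, where $d\in\Sp\cap z^\perp$. Then $\theta$ and $d$ are
independent, $d$ is uniformly distributed, and $\theta$ has density proportional to
$\sin^{n-2}\theta$ on $(0,\pi/2)$.

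Finally, let
\[\kappa_n=\sigma\{v\in\Sp:v_1^2\ge1/2\}\]
be the measure of two opposite caps of angular radius $\pi/4$.

\section{Main results}

We express the gain $\Omega\setminus H$ and the loss $H\setminus\Omega$ through the sets
\[P=\{v\in\Sp:g(v)\ge|\lng b,v\rng|\},\qquad N=\{v\in\Sp:g(v)<-|\lng b,v\rng|\}.\]
Let $P_0\subseteq P$ be the set where $g(v)>|\lng b,v\rng|$. Item (ii) of the first lemma shows
that a gain at one point forces a loss at the orthogonal points which are no farther from the
boundary of $H$.

\begin{lemma}\label{lem:PN}
The following statements hold.
\begin{enumerate}[(i)]
\item $\sigma(\Omega\setminus H)=\sigma(P)/2$ and $\sigma(H\setminus\Omega)=\sigma(N)/2$.
\item If $v\in P_0$, $u\in\Sp$, $u\perp v$ and $|\lng e,u\rng|\le|\lng e,v\rng|$, then $u\in N$.
In particular, $P_0$ contains no two orthogonal vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\lng b,v\rng=-|\lng b,v\rng|$ on $H$ and $\lng b,v\rng=|\lng b,v\rng|$ off $H$. Thus
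$\Omega\setminus H=P\setminus H$ and $H\setminus\Omega=N\cap H$. It remains to note that $P=-P$
and $N=-N$.

(ii) By \eqref{eq:g},
\[g(u)\le2\lng Av,v\rng-2\lng Au,u\rng\le-g(v)<-|\lng b,v\rng|\le-|\lng b,u\rng|.\]
The last assertion follows because $P_0\cap N=\emptyset$.
\end{proof}

The next lemma bounds $g$ by a function of a single angle. Put
\[G(\theta)=\begin{cases}1-\tan^2\theta,&0\le\theta\le\pi/4,\\
\cos2\theta,&\pi/4\le\theta\le\pi/2.\end{cases}\]

\begin{lemma}\label{lem:G}
Let $z$ be a unit eigenvector of $A$ for $\lambda_1$, let $v\in\Sp$ and let
$\theta=\arccos|\lng z,v\rng|$. Then
\[g(v)\le2(\lambda_2-\lambda_1)G(\theta).\]
In particular, $\lng z,v\rng^2>1/2$ for all $v\in P_0$.
\end{lemma}

\begin{proof}
Since $g$ is even, we may write $v=(\cos\theta)z+(\sin\theta)d$ with $d\in\Sp\cap z^\perp$. Put
$a_0=2(\lambda_2-\lambda_1)$ and $a=2(\lng Ad,d\rng-\lambda_1)\ge a_0$. In \eqref{eq:g} take
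first $u=-(\sin\theta)z+(\cos\theta)d$, and then a unit vector $u\perp v$ in a plane spanned by
orthonormal eigenvectors for $\lambda_1$ and $\lambda_2$. This gives
\[g(v)\le a\cos2\theta,\qquad g(v)\le a_0-a\sin^2\theta.\]
If $\theta\ge\pi/4$, the claim follows from the first inequality and $a\ge a_0$. If
$\theta<\pi/4$, it follows from the first inequality when $a\le a_0/\cos^2\theta$, and from the
second one otherwise.
\end{proof}

We treat $n=3$ first. The following lemma allows us to replace $P$ by $P_0$.

\begin{lemma}\label{lem:null}
If $n=3$, then $\sigma(P\setminus P_0)=0$.
\end{lemma}

\begin{proof}
Let $M_v$ be the compression of $2(A-\lng Av,v\rng I)$ to the plane $v^\perp$. Its smallest
eigenvalue is $g(v)$, and $M_{-v}=M_v$. The function
\[\Phi(v)=\det(M_v-\lng b,v\rng I)=\det M_v-\lng b,v\rng\tr M_v+\lng b,v\rng^2\]
is real analytic on $\Sp$, and $\Phi(v)\Phi(-v)=0$ on $P\setminus P_0$. So it suffices to show
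that $\Phi$ is not identically zero.

If $b=0$, then $A$ is a $3\times3$ matrix which is not a multiple of $I$. Hence it has a simple
eigenvalue, and $\Phi\ne0$ at a corresponding unit eigenvector. Suppose that $b\ne0$ and
$\Phi\equiv0$. The odd part of $\Phi$ vanishes, so $\tr M_v=2\tr A-6\lng Av,v\rng$ is
identically zero. Thus $A$ is a multiple of $I$ and $\Phi(v)=\lng b,v\rng^2$, a contradiction.
\end{proof}

For $n=3$ choose orthonormal coordinates with $e=e^3$, and write
\begin{equation}\label{eq:coord}
v(t,\varphi)=\left(\sqrt{1-t^2}\cos\varphi,\ \sqrt{1-t^2}\sin\varphi,\ t\right)^\top .
\end{equation}
For $0<t<1$ let $p(t)$ and $q(t)$ be the proportions of the circle
$\varphi\mapsto v(t,\varphi)$ which lie in $P_0$ and in $N$, respectively. Both sets are
centrally symmetric and the height $t$ is uniformly distributed. Therefore Lemma
\ref{lem:null} gives
\begin{equation}\label{eq:arch}
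\sigma(P)=\int_0^1p(t)\,dt,\qquad\sigma(N)=\int_0^1q(t)\,dt .
\end{equation}
Item (i) below yields $q(t)\ge p(t)$, but only for $t\le1/\sqrt2$. Item (ii) provides the
surplus needed for the remaining heights, and item (iii) is used for stability.

\begin{lemma}\label{lem:lat}
Let $n=3$ and $r,s,t\in(0,1)$. The following statements hold.
\begin{enumerate}[(i)]
\item If $t\le s$ and $t^2+s^2\le1$, then $q(t)\ge p(s)$.
\item If $t\le\min(s,r)$ and $t^2+s^2+r^2=1$, then $q(t)\ge p(s)+p(r)$.
\item If $t\le1/\sqrt3$, then $q(t)\ge(1+t^2/2)\,p(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i), (ii) Let $u,v,w$ be the columns of an orthogonal matrix whose last row is
$(t,s,\sqrt{1-t^2-s^2})$. Rotate them together about $e^3$ through a uniformly distributed
angle. By Lemma \ref{lem:PN}(ii), the event $v\in P_0$ implies the event $u\in N$, which proves
(i). Under the assumptions of (ii), the event $w\in P_0$ also implies $u\in N$. It is disjoint
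from the event $v\in P_0$, because $v\perp w$. This proves (ii).

(iii) Let $|\cdot|$ be the normalized length on $\R/2\pi\mathbb Z$ and let
$X=\{\varphi:v(t,\varphi)\in P_0\}$. Put
\[\eta=\arcsin\frac{t^2}{1-t^2}\in[t^2,\pi/6],\qquad\psi=\frac\pi2+\eta,\qquad
Y=\{\varphi\in X:\varphi+2\psi\notin X\}.\]
Since $v(t,\varphi\pm\psi)\perp v(t,\varphi)$, Lemma \ref{lem:PN}(ii) yields
\begin{equation}\label{eq:Y}
q(t)\ge|(X+\psi)\cup(X-\psi)|=|X\cup(X-2\psi)|=p(t)+|Y|.
\end{equation}
Write the vector $z$ of Lemma \ref{lem:G} as $v(z_3,\varphi_0)$. For $\varphi\in X$, that lemma
and the Cauchy inequality give
\[\frac12<\lng z,v(t,\varphi)\rng^2\le t^2+(1-t^2)\cos^2(\varphi-\varphi_0)
\le\frac13+\frac23\cos^2(\varphi-\varphi_0).\]
Hence, modulo $\pi$, the set $X$ lies in the open arc of length $2\pi/3$ centred at
$\varphi_0$. Modulo $\pi$, adding $2\psi$ is a step of length $2\eta\le\pi/3$, which cannot jump
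over the complementary closed arc. So every point of $X$ leaves $X$ within
$k=\lceil\pi/(3\eta)\rceil$ steps. In other words, the sets $Y-2j\psi$, $0\le j<k$, cover $X$.
Since $k\le\pi/(2\eta)\le2/t^2$, we get $|Y|\ge t^2p(t)/2$, and \eqref{eq:Y} completes the
proof.
\end{proof}

The next theorem answers our question for $n=3$ in a quantitative form.

\begin{theorem}\label{th:three}
If $n=3$, then $\sigma(\Omega)\le1/2$ and
\[\sigma(\Omega\sd H)\le8\left(\tfrac12-\sigma(\Omega)\right)^{1/3}.\]
\end{theorem}

\begin{proof}
Put $\varepsilon=1/2-\sigma(\Omega)$ and $\Delta=\sigma(N)-\sigma(P)$. By Lemma
\ref{lem:PN}(i), $\Delta=2\varepsilon$. Items (ii) and (i) of Lemma \ref{lem:lat} give,
respectively,
\begin{align*}
E(t):=q(t)-p(t)-p\big(\sqrt{1-2t^2}\big)&\ge0&&\text{for }0<t<1/\sqrt3,\\
q(t)-\tfrac12p(t)-\tfrac12p\big(\sqrt{1-t^2}\big)&\ge0&&\text{for }1/\sqrt3<t<1/\sqrt2 .
\end{align*}
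Integrate over these intervals, substitute $s=\sqrt{1-2t^2}$ and $s=\sqrt{1-t^2}$ in the
respective last terms, and use $q\ge0$ on $(1/\sqrt2,1)$. In view of \eqref{eq:arch}, the
result is
\begin{equation}\label{eq:Delta}
\Delta\ge\int_0^{1/\sqrt3}E(t)\,dt+\int_{1/\sqrt3}^1(W(s)-1)\,p(s)\,ds,
\end{equation}
where, with $T(s)=s/\sqrt{1-s^2}$,
\[W(s)=\begin{cases}
T(s)/\sqrt2+1/2,&1/\sqrt3<s<1/\sqrt2,\\
T(s)/\sqrt2+T(s)/2,&1/\sqrt2<s<\sqrt{2/3},\\
T(s)/\sqrt2,&\sqrt{2/3}<s<1 .
\end{cases}\]
On these three intervals $T$ exceeds $1/\sqrt2$, $1$ and $\sqrt2$, respectively. Hence
$W\ge1$, so $\Delta\ge0$ and $\sigma(\Omega)\le1/2$.

For the second assertion let $\tau=1/\sqrt{18}$, so that $\sqrt{1-2\tau^2}=4\tau$. On
$(4\tau,1)$ we have $W=T/\sqrt2\ge2$, and thus $W\le2(W-1)$. Therefore \eqref{eq:Delta} implies
\begin{equation}\label{eq:two}
\int_{4\tau}^1p\le\Delta,\qquad
\int_0^\tau(q-p)=\int_0^\tau E+\int_{4\tau}^1Wp\le2\Delta .
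\end{equation}
Let $m=\int_0^\tau p$. On $(0,\tau)$ we have $p\le q$ and $p+q\le1$, so $p\le1/2$. Among
functions with values in $[0,1/2]$ and integral $m$, the integral against $t^2$ is smallest for
the one equal to $1/2$ on $(0,2m)$. Thus Lemma \ref{lem:lat}(iii) and \eqref{eq:two} give
\[2\Delta\ge\frac12\int_0^\tau t^2p(t)\,dt\ge\frac14\int_0^{2m}t^2\,dt=\frac23m^3 .\]
Finally, if $0<t<\tau<s<4\tau$, then $p(s)\le q(t)$ by Lemma \ref{lem:lat}(i). Hence
\[\int_\tau^{4\tau}p\le3\int_0^\tau q\le3(m+2\Delta).\]
Altogether $\sigma(P)\le4m+7\Delta$, and so
\[\sigma(\Omega\sd H)=\sigma(P)+\frac\Delta2\le4(6\varepsilon)^{1/3}+15\varepsilon .\]
If $\varepsilon^{1/3}\le1/8$, the right hand side is at most
$(7.3+15/64)\varepsilon^{1/3}\le8\varepsilon^{1/3}$. Otherwise $8\varepsilon^{1/3}>1$ and there
is nothing to prove.
\end{proof}

For $n\ge4$ we shall reduce the problem to integrals in one variable by means of Lemma
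\ref{lem:G}. Let $J_1=(0,\pi/4)$, $J_2=(\pi/4,\pi/2)$ and $d\nu=\sin^{n-2}\theta\,d\theta$.
Define
\[r(\theta)=\frac{|G(\theta)|}{\sin\theta},\qquad
\delta(\theta)=\frac{|G(\theta)|}{\sin\theta+\cos\theta},\]
and
\begin{equation}\label{eq:R}
R_n=\min\left\{\frac{\nu(J_2)}{\nu(J_1)},\
\frac{\int_{J_2}r\,d\nu}{\int_{J_1}r\,d\nu}\right\}.
\end{equation}
The first quotient equals $(1-\kappa_n)/\kappa_n$. The following lemma collects the
inequalities we need. The proof of item (i) uses the single crossing argument of Karlin and
Novikoff \cite{KN}.

\begin{lemma}\label{lem:cmp}
Let $n\ge4$. The following statements hold.
\begin{enumerate}[(i)]
\item $\int_{J_2}\min(r,s)\,d\nu\ge R_n\int_{J_1}\min(r,s)\,d\nu$ for every $s\ge0$.
\item The function $\delta$ takes values in $[0,1]$, and
$\int_{J_2}\Lambda(\delta)\,d\nu\ge R_n\int_{J_1}\Lambda(\delta)\,d\nu$ for every nondecreasing
$\Lambda:[0,1]\to[0,\infty)$.
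\item $R_4=\sqrt2+4/3$, $R_5=(\pi+4)/(8\pi-24)$, and $R_n=(1-\kappa_n)/\kappa_n$ for $n\ge6$.
In particular, $R_n>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $J_2$ the function $r=2\sin\theta-1/\sin\theta$ increases from $0$ to $1$, and
$r'=(2+\sin^{-2}\theta)\cos\theta$ decreases. So the image of $\nu|_{J_2}$ under $r$ has an
increasing density on $(0,1)$.

On $J_1$ the function $r=1/\sin\theta-\sin\theta/\cos^2\theta$ decreases from $\infty$ to $0$.
With $w=\sin^2\theta\in(0,1/2)$, the image of $\nu|_{J_1}$ under $r$ has density
\[\frac{\sin^{n-2}\theta}{|r'(\theta)|}=\frac{w^{n/2}(1-w)^{3/2}}{1-w+2w^2}.\]
The logarithmic derivative of this expression with respect to $w$ is
\[\frac n{2w}-\frac3{2(1-w)}-\frac{4w-1}{1-w+2w^2}\ge4-3-1=0,\]
where the last fraction is at most $1$ because $(1-2w)(2-w)\ge0$. So this density is a
nonincreasing function of $r$.

It follows that the continuous function
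\[D(x)=\nu(J_2\cap\{r>x\})-R_n\,\nu(J_1\cap\{r>x\})\]
is concave on $[0,1]$ and negative on $[1,\infty)$. By \eqref{eq:R}, $D(0)\ge0$ and
$\int_0^\infty D\ge0$. Hence there is $x_0\ge0$ such that $D\ge0$ on $[0,x_0]$ and $D\le0$ on
$[x_0,\infty)$. Consequently $\int_0^sD\ge0$ for all $s\ge0$, which is the claim.

(ii) On $J_2$ the function $\delta=\sin\theta-\cos\theta$ increases from $0$ to $1$, and
$\delta'$ decreases. So the image of $\nu|_{J_2}$ under $\delta$ has an increasing density on
$(0,1)$.

On $J_1$ put $t=\sqrt2\sin\theta\in(0,1)$. Then $G=(1-t^2)/(1-t^2/2)$ and
$(\sin\theta+\cos\theta)^2\ge1+t^2$. Moreover, $(1-t^3)/(1-t^2)\ge1+t^2/2$. Therefore
\[\left(\frac{1-t^3}{\delta}\right)^2\ge\left(1-\frac{t^4}4\right)^2(1+t^2)
\ge\left(1-\frac{t^4}2\right)(1+t^2)\ge1,\]
that is, $\delta\le1-t^3$. The image of $\nu|_{J_1}$ under $x=1-t^3$ has density proportional to
$t^{n-4}(1-t^2/2)^{-1/2}$, which is a decreasing function of $x\in(0,1)$. Two applications of
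Chebyshev's inequality now give
\[\frac1{\nu(J_1)}\int_{J_1}\Lambda(\delta)\,d\nu
\le\frac1{\nu(J_1)}\int_{J_1}\Lambda(1-t^3)\,d\nu
\le\int_0^1\Lambda(x)\,dx\le\frac1{\nu(J_2)}\int_{J_2}\Lambda(\delta)\,d\nu .\]
The claim follows because $R_n\le\nu(J_2)/\nu(J_1)$.

(iii) Direct integration gives the following values. The last column shows the two quotients
in \eqref{eq:R}.
\[\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccc|c}
n&\nu(J_2)&\nu(J_1)&\int_{J_2}r\,d\nu&\int_{J_1}r\,d\nu&\text{quotients}\\\hline
4&\frac{\pi+2}8&\frac{\pi-2}8&\frac{\sqrt2}3&3-2\sqrt2&4.50\ldots,\ 2.74\ldots\\
5&\frac{5\sqrt2}{12}&\frac{8-5\sqrt2}{12}&\frac{\pi+4}{16}&\frac{\pi-3}2&7.61\ldots,\ 6.30\ldots\\
6&\frac{3\pi+8}{32}&\frac{3\pi-8}{32}&\frac{3\sqrt2}{10}&\frac{10-7\sqrt2}3&12.22\ldots,\ 12.66\ldots
\end{array}\]
The minimum in \eqref{eq:R} equals the first quotient exactly when the $\nu$-mean of $r$ on
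$J_2$ is at least its $\nu$-mean on $J_1$. By the table, this holds for $n=6$. Passing from $n$
to $n+1$ multiplies $\nu$ by the increasing function $\sin\theta$. Since $r$ increases on $J_2$
and decreases on $J_1$, Chebyshev's inequality shows that the mean on $J_2$ does not decrease
and the mean on $J_1$ does not increase. So the inequality between the means holds for all
$n\ge6$. Finally, $\nu(J_2)>\nu(J_1)$ because $\sin\theta$ is increasing.
\end{proof}

The next theorem shows that, from $n=4$ on, the loss exceeds the gain by a definite factor.

\begin{theorem}\label{th:four}
If $n\ge4$, then
\begin{equation}\label{eq:rate}
\sigma(H\setminus\Omega)\ge R_n\,\sigma(\Omega\setminus H).
\end{equation}
Equivalently,
\begin{equation}\label{eq:stab}
\sigma(\Omega)\le\frac12-\frac{R_n-1}{R_n+1}\,\sigma(\Omega\sd H).
\end{equation}
For $n\ge6$ the coefficient in \eqref{eq:stab} equals $1-2\kappa_n$.
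\end{theorem}

\begin{proof}
The two inequalities are equivalent because $1/2-\sigma(\Omega)$ is the difference, and
$\sigma(\Omega\sd H)$ is the sum, of $\sigma(H\setminus\Omega)$ and
$\sigma(\Omega\setminus H)$. The value of the coefficient comes from Lemma \ref{lem:cmp}(iii).
By Lemma \ref{lem:PN}(i), we have to prove that $\sigma(N)\ge R_n\sigma(P)$.

If $\lambda_1=\lambda_2$, then $g(v)=2\lambda_1-2\lng Av,v\rng\le0$. So $P$ lies in the subspace
$\ker(A-\lambda_1I)\cap b^\perp$, which is proper because $f$ is not constant. Thus
$\sigma(P)=0$ and we are done.

Let $\lambda_1<\lambda_2$. Multiplying $f$ by a positive number, we may assume that
$2(\lambda_2-\lambda_1)=1$. Take $z$ and $\theta$ as in Lemma \ref{lem:G}, with the sign of $z$
chosen so that $b=hz+b'$, where $h\ge0$ and $b'\perp z$. By that lemma,
\[P\subseteq P':=\{v:G(\theta)\ge|\lng b,v\rng|\},\qquad
N\supseteq N':=\{v:G(\theta)<-|\lng b,v\rng|\}.\]
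We show that $\sigma(N')\ge R_n\sigma(P')$ for all $h\ge0$ and $b'\perp z$. We may assume that
$b'\ne0$. Indeed, the equation $|G(\theta)|=h\cos\theta$ has finitely many solutions, so both
measures are continuous at $b'=0$ by dominated convergence.

Both sets are centrally symmetric, so it suffices to consider the points
$v=(\cos\theta)z+(\sin\theta)d$ with $\theta\in J_1\cup J_2$ and $d\in\Sp\cap z^\perp$. Put
$y=-\lng b',d\rng$. Then $\lng b,v\rng=(h\cot\theta-y)\sin\theta$. Up to null sets, $P'$ and
$N'$ are therefore described by
\[y\in U_\theta:=[\,h\cot\theta-r(\theta),\ h\cot\theta+r(\theta)\,],\]
with $\theta\in J_1$ for $P'$ and $\theta\in J_2$ for $N'$. The variable $y$ is independent of
$\theta$, and its density is proportional to $(\|b'\|^2-y^2)^{(n-4)/2}$ on $|y|<\|b'\|$. Since
$n\ge4$, this density is even and nonincreasing in $|y|$. It is the integral of the indicator
functions of its superlevel sets, and these are intervals centred at $0$. Hence it is enough to
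prove, for every $B>0$, that
\begin{equation}\label{eq:L}
\int_{J_2}L\,d\nu\ge R_n\int_{J_1}L\,d\nu,
\end{equation}
where $L(\theta)$ is the length of $U_\theta\cap[-B,B]$.

\emph{Case 1: $h\le B$.} For fixed $r$, the length of $[m-r,m+r]\cap[-B,B]$ is a nonincreasing
function of $m\ge0$. At $m=h$ it equals
\[\min(r,B-h)+\min(r,B+h).\]
Since $\cot\theta>1$ on $J_1$ and $0<\cot\theta<1$ on $J_2$, this sum, with $r=r(\theta)$, is an
upper bound for $L$ on $J_1$ and a lower bound for $L$ on $J_2$. So \eqref{eq:L} follows from
Lemma \ref{lem:cmp}(i).

\emph{Case 2: $h>B$.} Let $\Lambda(x)=\min\{2B,(B-h+2x)_+\}$. By Lemma \ref{lem:cmp}(ii), it
suffices to show that $L\le\Lambda(\delta)$ on $J_1$ and $L\ge\Lambda(\delta)$ on $J_2$. Since
$r=(1+\cot\theta)\delta$, the left endpoint of $U_\theta$ is
\[\ell=(h-\delta)\cot\theta-\delta .\]
The midpoint of $U_\theta$ is nonnegative, so
\[L=\min\{2B,\ 2r,\ (B-\ell)_+\}.\]
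If $\delta\ge h$, then $r\ge\delta>B$ and $\ell\le-\delta<-B$, whence $L=2B=\Lambda(\delta)$.
Let $\delta<h$. On $J_1$ we have $\ell\ge h-2\delta$, so $L\le\Lambda(\delta)$. On $J_2$ we have
$\ell\le h-2\delta$ and $2r\ge2\delta\ge(B-h+2\delta)_+$, so $L\ge\Lambda(\delta)$.
\end{proof}

We can now answer the question in the title.

\begin{theorem}\label{th:half}
Let $n\ge3$ and let $f$ be a quadratic function which is not constant on $\Sp$. Then
\[\sigma(\Omega)\le\frac12 .\]
Moreover, the following statements are equivalent:
\begin{enumerate}[(i)]
\item $\sigma(\Omega)=1/2$;
\item $\Omega=H$;
\item $b\ne0$ and $A=\lambda I+\alpha\,bb^\top/\|b\|^2$, where $\lambda\in\R$ and
$0\le\alpha\le\|b\|/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality is contained in Theorems \ref{th:three} and \ref{th:four}. For the equivalences,
note that if $A=\lambda I+\alpha ee^\top$ with $\alpha\ge0$, then
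$g(v)=-2\alpha\lng e,v\rng^2$, because some unit vector is orthogonal to both $e$ and $v$. In
this case
\begin{equation}\label{eq:zonal}
\Omega=\{v\in\Sp:\lng e,v\rng\,(\|b\|-2\alpha\lng e,v\rng)\ge0\}.
\end{equation}
Thus (iii) implies (ii), which clearly implies (i).

Suppose that (i) holds. By Theorems \ref{th:three} and \ref{th:four},
$\sigma(H\setminus\Omega)=0$. Since $\Omega$ is closed, $H\subseteq\Omega$. In particular,
\begin{equation}\label{eq:eq}
\lng Au,u\rng\ge\lng Av,v\rng\quad\text{for all orthonormal $u,v$ with $v\perp e$.}
\end{equation}
Applying this to eigenvectors of the compression of $A$ to $e^\perp$, we see that this
compression equals $\lambda I$ for some $\lambda$. Given a unit vector $u\perp e$, choose a unit
vector $v$ orthogonal to $u$ and $e$. By \eqref{eq:eq}, the quadratic form of $A-\lambda I$ is
positive semidefinite on the span of $u$ and $e$. It vanishes at $u$, so $\lng Au,e\rng=0$, and
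$\alpha:=\lng Ae,e\rng-\lambda\ge0$. Hence $A=\lambda I+\alpha ee^\top$. Now $e\in\Omega$ and
\eqref{eq:zonal} give $2\alpha\le\|b\|$, and $b\ne0$ because $f$ is not constant.
\end{proof}

A single family of functions shows how sharp the first two theorems are. Its member with
$\beta=0$ is, up to scaling and an additive constant, the quadratic form shown in \cite{FN} to
be spherically convex on the Lorentz cone.

\begin{proposition}\label{prop:sharp}
Let $f(x)=-x_1^2/2-\beta x_n$ with $\beta>0$, and put
$Q(\beta)=\sigma(H\setminus\Omega)/\sigma(\Omega\setminus H)$. The following statements hold.
\begin{enumerate}[(i)]
\item $Q(\beta)\to(1-\kappa_n)/\kappa_n$ as $\beta\to0$. Hence the constants in Theorem
\ref{th:four} are optimal for $n\ge6$.
\item If $n=3$ and $\beta\to\infty$, then $\sigma(\Omega\sd H)\sim1/(\pi\beta)$ and
$1/2-\sigma(\Omega)=O(\beta^{-3})$. Hence the exponent in Theorem \ref{th:three} cannot be
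increased, and \eqref{eq:rate} fails for $n=3$ with any constant larger than $1$.
\item If $n=4$, then $Q(\beta)\to2+\sqrt2$ as $\beta\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
The maximum of $u_1^2$ over unit vectors $u\perp v$ is $1-v_1^2$. Thus $g(v)=2v_1^2-1$ and
\[\Omega=\{v:2v_1^2-1+\beta v_n\ge0\},\qquad H=\{v:v_n\ge0\}.\]
Item (i) follows by dominated convergence.

Write $v=(\sqrt{1-t^2}\,w,t)$, where $w$ is a unit vector of $\R^{n-1}$, and put
$\gamma=2w_1^2-1$. Then $v\in\Omega$ if and only if $\gamma+\beta t-(1+\gamma)t^2\ge0$. For
$\beta>4$ the left hand side increases on $[-1,1]$ and has one zero $t_0$ there. Since
$|g|\le1$, we have $|t_0|\le1/\beta$. Hence $t_0=-\gamma/\beta+O(\beta^{-3})$, uniformly in $w$.
The variable $t$ is independent of $w$ and has density $C_n+O(t^2)$ near $0$, where $C_n>0$ and
$C_3=1/2$. Denoting the mean over $w$ by $\mathbb E$, we obtain
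\[\sigma(\Omega\setminus H)=\frac{C_n}\beta\,\mathbb E\gamma_++O(\beta^{-3}),\qquad
\sigma(H\setminus\Omega)=\frac{C_n}\beta\,\mathbb E\gamma_-+O(\beta^{-3}).\]
If $n=3$, then $\gamma$ is the cosine of a uniformly distributed angle, so
$\mathbb E\gamma_+=\mathbb E\gamma_-=1/\pi$. This proves (ii). If $n=4$, then $w_1$ is uniformly
distributed on $[-1,1]$, so $\mathbb E\gamma_-=\sqrt2/3$ and $\mathbb E\gamma_+=(\sqrt2-1)/3$.
This proves (iii).
\end{proof}

The last proposition shows that in Theorem \ref{th:half} we can neither lower the dimension nor
raise the degree.

\begin{proposition}\label{prop:fail}
The following statements hold.
\begin{enumerate}[(i)]
\item If $n=2$ and $f(x)=x_1^2/2+x_1$, then $\sigma(\Omega(f))=2/3$.
\item If $n=3$ and $F(x)=-x_3+x_3^2/4+\varepsilon(x_1^2-x_2^2)(1-x_3)$, then
\[\sigma(\Omega(F))=\frac12+\varepsilon^2+O(\varepsilon^3)\quad\text{as }\varepsilon\downarrow0.\]
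\end{enumerate}
\end{proposition}

\begin{proof}
(i) The second derivative of $f(\cos\varphi,\sin\varphi)$ is
$(1-2\cos\varphi)(1+\cos\varphi)$. It is nonnegative exactly when $\cos\varphi\le1/2$. (This is
the extremal case of Babenko's theorem for $m=2$.)

(ii) Use the coordinates \eqref{eq:coord} and put $C=\cos2\varphi$, $S=\sin2\varphi$. Then
\[F=-t+\frac{t^2}4+\varepsilon C(1-t^2)(1-t).\]
In the orthonormal frame tangent to the parallels and the meridians, the Riemannian Hessian of
$F$ has the entries
\begin{align*}
h_{11}&=\frac{F_{\varphi\varphi}}{1-t^2}-tF_t
=t-\frac{t^2}2-4\varepsilon C+5\varepsilon Ct+O(\varepsilon t^2),\\
h_{12}&=F_{\varphi t}+\frac{tF_\varphi}{1-t^2}=2\varepsilon S+O(\varepsilon|t|),\\
h_{22}&=(1-t^2)F_{tt}-tF_t=\frac12+t-t^2+O(\varepsilon).
\end{align*}
For $\varepsilon=0$ the smallest eigenvalue is $t-t^2/2$ on the whole sphere. It has the sign
of $t$, and on the equator it is simple and has derivative $1$ with respect to $t$. By
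compactness and the implicit function theorem, for small $\varepsilon$ we have
$\Omega(F)=\{t\ge\zeta(\varphi,\varepsilon)\}$, where $\zeta$ is smooth and
$\zeta(\varphi,0)=0$. At $t=\zeta$ the Hessian is singular, so
$h_{11}=h_{12}^2/h_{22}=8\varepsilon^2S^2+O(\varepsilon^3)$. Solving for $\zeta$ gives
\[\zeta=4\varepsilon C+\varepsilon^2(8S^2-12C^2)+O(\varepsilon^3).\]
The mean of $\zeta$ over $\varphi$ is $-2\varepsilon^2+O(\varepsilon^3)$, and
$\sigma(\Omega(F))$ is the mean of $(1-\zeta)/2$.
\end{proof}

\section{Final remarks}

We have determined the largest part of the sphere on which a nonconstant quadratic function can
be convex. Together with Proposition \ref{prop:BN}, the results have the following consequences
for $n\ge3$.
\begin{enumerate}
\item All the cones on which a given nonconstant quadratic function is spherically convex
cover together at most half of the sphere. In this sense no quadratic function does better than
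a linear one.
\item The convexity outside $H$ found in \cite{BN} always has a price. If $f$ is spherically
convex on $\Sp\cap\inte(K)$, then its Hessian has a negative eigenvalue on a subset of $H$ of
measure at least $R_n\,\sigma((\Sp\cap K)\setminus H)$, where we put $R_3=1$. Laplace's method
gives $R_n\sim\sqrt{\pi n/8}\;2^{n/2}$, so the price grows exponentially with the dimension.
\item The dimension $n=3$ is critical. Below it the gain can exceed the loss, in it the two can
agree to first order, and above it the loss is larger by a fixed factor.
\end{enumerate}

We have not found the optimal constant in \eqref{eq:rate} for $n=4$ and $n=5$. By Theorem
\ref{th:four} and Proposition \ref{prop:sharp}, it lies between $2.74$ and
$2+\sqrt2=3.41\ldots$ for $n=4$, and between $6.30$ and $(1-\kappa_5)/\kappa_5=7.61\ldots$ for
$n=5$. We expect the upper values to be the correct ones. It would also be interesting to know
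how large the convexity locus of a cubic polynomial can be for $n=3$, and whether it can exceed
half of the sphere for $n\ge4$.

\end{document}
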